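# A Randomized $m^{5/2+o(1)}$ Algorithm for the Bicriteria Minimum-Cost Circulation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the larger of two affine functions over the circulations of a network with $m$ edges, assuming that each function alone attains its minimum. We give a Las Vegas algorithm that finds an exact optimum in an expected number of $m^{5/2+o(1)}$ arithmetic operations, for arbitrary costs and capacities. On rational input it generates only numbers of polynomial size. The published strongly polynomial bounds known to us are at least cubic in $m$. Under the same assumption, the new bound also holds for minimum-cost circulation with one additional linear constraint.

## 1. Introduction

Reference point methods in multicriteria decision making translate the aspirations of a decision maker into the problem of minimizing $\max_i\{\alpha_if_i(x)+\beta_i\}$. Katoh [8] studied the case of two linear criteria on a network. Let $G=(V,E)$ be a directed graph with $n$ vertices, none isolated, and $m$ edges. Each edge has bounds $l(e)\le u(e)$, possibly infinite, and two costs $c_1(e),c_2(e)$. Put $f_i(x)=\sum_e c_i(e)x(e)$ and $g_i=\alpha_if_i+\beta_i$, where $\alpha_i>0$. The *bicriteria minimum-cost circulation problem* is

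$$\text{BMCP: minimize }\max\{g_1(x),g_2(x)\}\text{ over all circulations }x\text{ with }l\le x\le u. \tag{1}$$

As in [8], we assume throughout that each of $f_1$ and $f_2$ attains a minimum over these circulations.

We measure time by the number of additions, subtractions, multiplications, divisions and comparisons. An algorithm is *strongly polynomial* if this number is polynomial in $m$ and, on rational input, all intermediate numbers have polynomial size. For a randomized algorithm we count the expected number of operations. The notation $\tilde O$ hides polylogarithmic factors.

Katoh solved BMCP in $O(\min\{n^6\log^3n,\ n^4(n\log n+m)\log^5n\})$ time by the parametric search of Megiddo [10, 11]. Holzhauser, Krumke and Thielen [6] applied that technique to the closely related budget-constrained problem; see [7, Theorem 2]. With Orlin's $\tilde O(m^2)$ minimum-cost flow algorithm [12], one of their variants takes $\tilde O(nm^3)$ time. Another uses $\tilde O(m)$ flow computations, plus the cost of simulating a parallel algorithm. These flow computations alone account for a term $\tilde O(m^3)$. Binary search [7] is faster when the data are small integers, but it is not strongly polynomial.

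Our goal is to get below the cubic bound. We show that BMCP has a strongly polynomial Las Vegas algorithm with expected running time $m^{5/2+o(1)}$ (Theorem 1). Up to factors $n^{o(1)}$, the bounds compare as follows.

| | $m=O(n)$ | $m=\Theta(n^2)$ |
|---|---|---|
| Katoh [8] | $n^5$ | $n^6$ |
| $m$ runs of Orlin's algorithm | $n^3$ | $n^6$ |
| This paper (randomized) | $n^{5/2}$ | $n^5$ |

The saving comes from guessing the outcomes of the comparisons in the parametric search. A guess is much cheaper than an exact flow computation, and each wrong guess yields lasting information about the optimal flows.

We borrow several ideas. Scaling with contraction is from Edmonds and Karp [4] and Orlin [12], and cost rounding is from Tardos [17]. Orlin [13] restricts work to arcs near the current scale, and Orlin and Végh [14] contract strong components of short arcs. One of our potentials resembles the count of crossover events of Vavasis and Ye [18]. The guessing procedure is a mistake-bounded learner in the sense of Littlestone [9], and our search is pipelined in the spirit of Cole [3]. We also call two almost-linear time algorithms [1, 5], the second of which is the only source of randomness.

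Section 2 contains preliminaries and Section 3 an outline. Section 4 analyzes the main subroutine. Sections 5 and 6 derive from it the guessing procedure and the search, which Section 7 combines. Section 8 treats an additional linear constraint.

## 2. Basic Concepts and Properties

Let $U$ be the sum of the absolute values of the finite bounds, and replace the infinite bounds by $\pm U$. Every nonnegative combination of $f_1$ and $f_2$ has a minimizer with entries in $[-U,U]$, so its minimum does not change. This suffices, because such a combination will certify the optimality of our output.

Next replace each edge $e=(i,j)$ by a new node of demand $u(e)-l(e)$ and two arcs entering it from $i$ and $j$. These arcs carry $x(e)-l(e)$ and $u(e)-x(e)$. The feasible set becomes

$$X=\{x\ge0 \mid Bx=b\},$$

where $Bx$ is the vector of net inflows in an acyclic network. Every $x\in X$ has $x_e\le\|b\|_1$. Let $N=O(m)$ be at least 20 and at least the total number of nodes and arcs. Put

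$$R=N^3,\qquad h=\lceil\sqrt N\rceil .$$

Write $g_1(x)=c^0\cdot x+\text{const}$ and $g_2(x)-g_1(x)=d\cdot x-D$. Minimizing $(1-\lambda)g_1+\lambda g_2$ is then the problem

$$P(\lambda):\quad v(\lambda)=\min_{x\in X}c_\lambda\cdot x,\qquad c_\lambda=c^0+\lambda d. \tag{2}$$

Call $\lambda$ *low* if every optimal flow of $P(\lambda)$ has $d\cdot x>D$, and *high* otherwise. A *query* asks whether a given $\lambda$ is low.

**Lemma 1.** A query can be answered by two minimum-cost flow computations. If $0$ is high or $1$ is low, these computations solve BMCP. Otherwise the low values are exactly those below some breakpoint $\lambda^*\in(0,1]$ of $v$. Given $\lambda^*$, three further computations solve BMCP.

*Proof.* To answer a query, solve $P(\lambda)$ and minimize $d\cdot x$ over its optimal face. If $0$ is high, we obtain a minimizer of $g_1$ with $g_2\le g_1$. If $1$ is low, we obtain a minimizer of $g_2$ with $g_1<g_2$. Either solves BMCP.

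The minimum of $d\cdot x$ over the optimal face is the right derivative of the concave piecewise linear function $v$. This gives the breakpoint $\lambda^*$. The optimal face of $P(\lambda^*)$ contains a flow with $d\cdot x>D$ and one with $d\cdot x\le D$. A convex combination of them has $g_1=g_2$ and minimizes $(1-\lambda^*)g_1+\lambda^*g_2$, so it solves BMCP. □

It remains to find $\lambda^*$. In particular, we may assume $b\ne0$.

A *cycle* $C$ may use arcs in both directions, and $c(C)$ denotes its signed cost. A *reduced cost* of $c$ is a vector $c+B^{\mathsf T}\pi$; it gives every cycle the same cost as $c$ does. An *optimal reduced cost* is a reduced cost $s\ge0$ with $s\cdot z=0$ for all optimal flows $z$. For $x\in X$, the number $s\cdot x$ is then the amount by which $c\cdot x$ exceeds the optimum.

We use the following known results. Here $a=O(N)$ is the number of arcs of the network concerned.

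- **(T1)** Minimum-cost flow with arbitrary data is solvable in strongly polynomial time $\tilde O(a^2)$ [12].
- **(T2)** For integer data of absolute value $N^{O(1)}$, an integral minimum-cost flow can be found deterministically in $aN^{o(1)}$ time [1, Theorem 1.1].
- **(T3)** Single-source shortest paths with real, possibly negative, lengths can be found by a Las Vegas algorithm in $a^{1+o(1)}$ time with high probability [5, Theorem 1.1]. It uses only linear operations and comparisons on the lengths.
- **(T4)** Consider a feasible uncapacitated problem with nonnegative real costs and integer demands of absolute value $N^{O(1)}$, of which $r$ are nonzero. Demand scaling [4, 12] finds an integral optimum in $\tilde O(ra)$ time, since each scaling phase needs $O(r)$ runs of Dijkstra's algorithm.
- **(T5)** Cycles can be cancelled from a flow until it is acyclic in $\tilde O(a)$ time [16].
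- **(T6)** (Goemans; see [15].) If $w\in\mathbb R^q$ and $a_1,\dots,a_k\in\{0,\pm1\}^q$ satisfy $0<a_{i+1}\cdot w\le\frac12a_i\cdot w$ for all $i$, then $k=O(q\log(q+1))$.

We use (T3) to solve systems of difference constraints. Each run is cut off at its time bound and its output is checked. After $O(\log N)$ unsuccessful runs, the system is declared infeasible. Until the proof of Theorem 1 we assume that this declaration is never mistaken.

By *work* we mean the number of operations when a call of (T2) or (T3) is counted as $a$ operations. Time exceeds work by a factor $N^{o(1)}$. We round only numbers of absolute value $N^{O(1)}$, which takes $O(\log N)$ comparisons.

## 3. The Outline of the Algorithm

The entries of a vertex of $X$ are sums of demands. By (T6), such sums have only $O(N\log N)$ different orders of magnitude. Our main subroutine, the *sweep*, builds a flow by passing through these scales from the largest to the smallest. It ignores an arc until the scale reaches a known upper bound on the optimal flow in that arc. It stops working on the arc once its ends have been contracted together. Good upper bounds therefore make a sweep cheap.

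The sweep has two uses. First, it gives a procedure that guesses the answer to a query with $\tilde O(kN^{3/2})$ work and needs only $\tilde O(N/k)$ corrections, for any $k\le N$. Second, it gives a search that finds $\lambda^*$ with $\tilde O(N)$ queries and $\tilde O(N^2)$ other work.

We run the search on guesses with $k=1$. These guesses are checked in batches against guesses with a larger $k$, which are checked in turn. Only $\tilde O(\sqrt N)$ queries are finally answered by exact flow computations.

## 4. Description and Analysis of the Sweep

A *scale list* is a sequence $\Delta_1>\dots>\Delta_J>0$ such that

- $\Delta_1=R^2\|b\|_1$ and $\Delta_{t+1}\le\Delta_t/R^3$;
- each $\Delta_t$ is within a factor $R^7$ of $|b(S)|$ for some node set $S$.

Applying (T6) to every fifth scale shows that $J\le J_0=O(N\log N)$. We take $J_0\ge N$, and put

$$\Delta_{J+1}=0,\qquad \delta_t=\Delta_t/R^{10}. \tag{3}$$

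A sweep receives a cost $c$, a vector $\bar x$ of bounds and a scale list. It performs one phase for each scale and may insert further scales. It maintains a vector $y\ge0$, initially zero, and a forest $F$, initially empty. The node sets of the components of $F$ are called *blocks*.

An arc $e$ is *admitted* from the first phase $t$ with $\bar x_e>\delta_t$ onwards. Before that, $y_e=0$. An admitted arc is *live* until it is added to $F$ or *retired*. A retired arc lies inside a block and keeps its flow. The *phase graph* consists of the live arcs and the blocks they meet, with each block contracted to a node.

The calling procedure chooses the numbers $\sigma,\varepsilon,\rho$ below.

**Procedure SWEEP** (phase $t$, with $\Delta=\Delta_t$, $\delta=\delta_t$ and a given $\sigma\ge0$)

**Step 1:** [Lengths.] Let $c^F$ be a reduced cost of $c$ that vanishes on $F$. By (T3), find a reduced cost $\kappa$ of $c^F+5N\sigma$ in the phase graph such that $\kappa\ge0$, and $\kappa_e\le11N\sigma$ whenever $y_e>0$.

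**Step 2:** [Contraction.] Choose $\varepsilon\ge R\sigma$. Call a live arc *short* if $\kappa_e\le\varepsilon$. The *clusters* are the strong components of the phase graph under the short arcs. In each cluster take an out-tree and an in-tree of short arcs with a common root. Send $\Delta/R$ units from the root to every other block and back, complete this to a circulation through $F$, and add it to $y$. Add the out-trees to $F$ and retire all other live arcs inside clusters. If $\Delta=0$, stop.

**Step 3:** [Rounded demands.] Call a cluster $S$ a *terminal* if $|b(S)|\ge\delta$. For each cluster, round $b(S)/\delta$ towards zero to obtain $\tilde b(S)$. By (T2), send an integral maximum flow along live arcs from the supplies of $\tilde b$ to its demands. Let $b'$ be its vector of net inflows.

**Step 4:** [Routing.] Find $\rho\ge\varepsilon$ and an integral flow $f\ge0$ in the phase graph, with net inflows $b'$, whose $\kappa$-cost is within $\rho$ of the minimum. If there is no terminal, take $f=0$ and $\rho=\varepsilon$.

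**Step 5:** [Update.] Put $\hat f_e=\delta f_e$ if $f_e>R$, and $\hat f_e=0$ otherwise. Regard $\hat f-y$ as a flow in the phase graph, reversing the arcs on which it is negative. Make it acyclic by (T5) and add the result to $y$. Adjust $y$ on $F$ so that $b-By$ is nonzero at no more than one node of each block.

**Step 6:** [Next scale.] Put $\Delta^-=\Delta/R^6$ if there was a terminal, and otherwise $\Delta^-=R^2\sum_S|b(S)|$, summed over all blocks. If $\Delta_{t+1}<\Delta^-$, insert $R^3\Delta^-$ as the new $\Delta_{t+1}$. While some arc with $y_e>\Delta_{t+1}$ joins different blocks, add it to $F$. □

For the analysis, let $z\in X$ and $s\ge0$ satisfy $z\le\bar x$ and $s\cdot z=0$. They need not be known to the procedure. We require two conditions at the start of a phase:

$$\begin{gathered}s_e\le\sigma\text{ whenever }y_e>0,\text{ and some reduced cost of }c\\ \text{differs from }s\text{ by at most }\sigma\text{ on every admitted arc;}\end{gathered} \tag{4}$$

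$$y_e>\Delta\text{ on }F,\qquad y_e\le\Delta\text{ between different blocks},\qquad \|b-By\|_1\le\Delta/R^2. \tag{5}$$

Condition (5) holds in the first phase. It implies

$$\sum_{\text{blocks }S}|b(S)|\le3N\Delta,\qquad\text{and hence}\qquad\|b'\|_1\le\|\tilde b\|_1\le3NR^{10}. \tag{6}$$

**Lemma 2.** Under (4) and (5), Step 1 has a solution and the following hold.

(i) Let $\theta\in(0,\infty]$ with $\theta\ge R\sigma$. Partition the phase graph of Step 1 into its strong components under the arcs with $\kappa_e<\theta$. If $x\in X$ and $x\le\bar x$, then every arc entering or leaving a part satisfies
$$x_e\le4N\Delta+2(s\cdot x)/\theta .$$

(ii) Every live arc inside a cluster has $|\kappa_e-s_e|\le2N\varepsilon$. After Step 2, every arc of $F$ has $s_e\le2N\varepsilon$.

(iii) Let $C$ be a cycle of the phase graph after Step 2, and let $\hat C$ be its completion through $F$. Then $|\kappa(C)-s(\hat C)|\le R\varepsilon$.

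(iv) If $\Delta>0$, the phase changes no entry of $y$ by more than $\Delta$. At its end, $y\ge0$, the list is still a scale list, (5) holds for the next scale, and $s_e\le R\rho$ whenever $y_e>0$.

*Proof.* The reduced cost in (4) has absolute value at most $2\sigma$ on $F$. The potential that turns it into $c^F$ therefore varies by at most $2N\sigma$ within a block. So, up to a potential on the blocks, $c^F+5N\sigma$ equals $s+\eta$ on the live arcs, where $0\le\eta_e\le10N\sigma$. Thus $s+\eta$ is a solution of Step 1. The solution actually found has the form

$$\kappa_e=s_e+\eta_e+p(\text{head of }e)-p(\text{tail of }e) \tag{7}$$

for some potential $p$ on the blocks.

(i) Contract the blocks and decompose $x$ into directed paths and cycles. By (6), the paths have total value at most $2N\Delta$. The cycles that use an arc not yet admitted have total value at most $N\delta$. Any other cycle $C$ that leaves a part contains an arc with $\kappa_e\ge\theta$. By (7), $s(C)\ge\theta-10N^2\sigma\ge\theta/2$. These cycles have total value at most $2(s\cdot x)/\theta$.

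(ii) By (7), $p$ increases by at most $\varepsilon$ along a short arc. Hence it varies by at most $N\varepsilon$ within a cluster, and the first claim follows. A short arc inside a cluster has $s_e\le\varepsilon+N\varepsilon\le 2N\varepsilon$. The earlier arcs of $F$ have $s_e\le\sigma$.

(iii) Sum (7) around $C$. Each cluster on $C$ contributes an error of at most $N\varepsilon$, so

$$|\kappa(C)-s(C)|\le2N^2\varepsilon. \tag{8}$$

By (ii), the arcs of $F$ on $\hat C$ contribute at most another $2N^2\varepsilon$.

(iv) Let $b''$ be the vector of net inflows into the blocks, after Step 2, of $z/\delta$ restricted to the live arcs. Every other arc between blocks has $z_e\le\delta$. Extending $\tilde b$ and $b'$ by zero to blocks outside the phase graph, we get $\|b''-b/\delta\|_1\le2N$ and $\|b''-\tilde b\|_1\le3N$.

Decompose the restricted flow into paths and cycles. After discarding paths of total value at most $3N$, the remaining paths respect the supplies and demands of $\tilde b$. So the maximum flow in Step 3 has value at least $\frac12\|\tilde b\|_1-\frac92N$. Consequently

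$$\|b'-b''\|_1\le12N,\qquad\|b'-b/\delta\|_1\le14N. \tag{9}$$

Suppose that $f_e>R$ and $s_e>0$, so that $z_e=0$. Decompose $z/\delta-f$ conformally in the phase graph. By (9), the paths have total value at most $6N<R$, so some cycle $C$ uses $e$ backwards. The forward arcs of $C$ have $z>0$ and hence $s=0$. Thus $s(C)\le-s_e$. The backward arcs have $f\ge1$, so one unit can be sent around $C$, and therefore $\kappa(C)\ge-\rho$. By (8), $s_e\le\rho+2N^2\varepsilon\le R\rho$.

On live arcs, Step 5 moves $y_e$ to a value between $y_e$ and $\hat f_e$. So every arc that newly carries flow is a short arc inside a cluster or has $f_e>R$. This proves the bound on $s$.

Step 2 changes each entry of $y$ by at most $2N^2\Delta/R\le\Delta/4$. It preserves $By$ and leaves at least $\Delta/R$ on every arc of $F$. By (9), the net inflows of $\hat f$ differ from the block demands by at most $14N\delta+2NR\delta\le\Delta/R^8$ in total. Together with (5), this bounds the acyclic flow in Step 5 by $\Delta/R^2$ on each arc. The adjustment on $F$ is then at most $3N\Delta/R^2\le\Delta/(2R)$ on each arc. Hence all changes are at most $\Delta$, the arcs of $F$ keep at least $\Delta/(2R)$, and $\|b-By\|_1\le\Delta/R^8$.

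Suppose that there is no terminal. By Step 1, the live arcs with $y_e>0$ are short, so they form no directed cycle among the clusters. Step 5 therefore sets $y$ to zero on all live arcs, and $\|b-By\|_1=\sum_S|b(S)|\le3N\delta$.

In both cases, then, $R^2\|b-By\|_1\le\Delta^-\le\Delta/R^6$. So Step 6 establishes (5) and preserves the ratios in the list. An inserted scale is within a factor $R^7$ of the absolute demand of a terminal or, if there is none, of the sum of the positive block demands. □

The procedure never inspects $y$ on $F$, so these entries need not be stored. After the last positive scale we have $By=b$, and they can be recovered in linear time. We maintain $c^F$ and the block demands by relabelling the smaller block at each merger, at a total cost of $\tilde O(N)$. Apart from this, from Step 4 and from the choice of $\varepsilon$, a phase with $a$ live arcs takes $\tilde O(1+a)$ work.

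One way to perform Step 4 is the cost rounding of Tardos [17]. Start with the set $H$ of all live arcs. A *rounding step* does the following.

1. Reduce $\kappa$ so that it vanishes on a spanning forest of $H$. Let $\gamma$ be its largest absolute value on $H$.
2. Round these costs up to multiples of $\gamma/R$, leaving them unchanged if $\gamma=0$. By (T2) and (T3), find an optimal flow $f$ on $H$ and an optimal reduced cost $\tilde s$ for the rounded costs.
3. Delete from $H$ the arcs with $\tilde s_e>N\gamma/R$.

Rounding up creates no negative directed cycle, so (T2) may be called with capacities $\|b'\|_1$. A step takes $\tilde O(1+a)$ work.

**Lemma 3.** Let $\gamma_i$ be the value of $\gamma$ in the $i$th rounding step. Then $\gamma_i$ is zero or equals $|\kappa(C_i)|$ for a cycle $C_i$, and $\gamma_{i+1}\le\gamma_i/4$. The $\kappa$-cost of the $i$th flow is within $R^{10}\gamma_i$ of the minimum.

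*Proof.* For $C_i$ take the appropriate fundamental cycle. After the deletion, every cycle in $H$ has $|\kappa(C)|\le(N^2+N)\gamma/R\le\gamma/4$.

By induction, every $\kappa$-optimal flow $f^*$ is supported on $H$. Indeed, suppose that it used an arc being deleted. A conformal cycle $C$ of $f^*-f$ through that arc would have $\tilde s(C)>N\gamma/R$. Then $\kappa(C)>0$, contrary to the optimality of $f^*$.

Finally, take $f^*$ acyclic. The $\kappa$-cost of $f$ exceeds that of $f^*$ by at most $(\gamma/R)\|f^*\|_1$, which is at most $R^{10}\gamma$ by (6). □

## 5. Guessing the Answer to a Query

A *record* $\Sigma$ consists of bounds $\bar x$, a scale list, and a positive integer $r_t$ for each scale. The number $r_t$ will limit the number of terminals in phase $t$. A newly inserted scale receives $r_t=1$. The record is *valid* for $x\in X$ if $x\le\bar x$ and

$$r_t\le\max\bigl\{1,\ 2\,|\{e \mid \Delta_t/R^{11}\le x_e\le R^3\Delta_t\}|\bigr\}\quad\text{for all }t. \tag{10}$$

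The *initial record* has the single scale $\Delta_1$, with $r_1=1$ and $\bar x_e=R\Delta_1$ for all $e$. It is valid for every $x\in X$. Define

$$\Pi(\Sigma)=\sum_t r_t\bigl(N+|\{e\mid\bar x_e\le\delta_t\}|\bigr).$$

An arc is counted in (10) for at most five scales. So a record that is valid for some flow has

$$\sum_tr_t\le J_0+10N,\qquad\Pi(\Sigma)=O(N^2\log N). \tag{11}$$

Inserting a scale, raising some $r_t$ or lowering a bound never decreases $\Pi$.

**Lemma 4.** Let $c$ be a cost vector, and let $\Sigma$ be valid for some flow that is optimal for $c$. With $\tilde O(N^{3/2})$ work we can find $y\in X$ and a record $\Sigma'$ such that:

(a) if $\Sigma$ is valid for $x$ and $c\cdot x\le c\cdot y$, then $\Sigma'$ is valid for $x$;

(b) either $y$ is optimal for $c$, or $\Pi(\Sigma')\ge\Pi(\Sigma)+N$.

*Proof.* Run a sweep through the positive scales, with $\sigma_1=0$ and $\sigma_{t+1}=R\rho_t$. Let $z$ be the optimal flow in the hypothesis and $s$ an optimal reduced cost. By Lemma 2(iv), conditions (4) and (5) hold throughout.

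*The choice of $\varepsilon$ and $\rho$.* A live arc first admitted in phase $j$ is *old* in phase $t$ if $r_j+\dots+r_{t-5}\ge h$. Call a partition of the phase graph *crowded* if

- more than $r_t$ parts $S$ have $|b(S)|\ge\delta_t$, or
- more than $h$ old arcs join different parts.

The candidates for $\varepsilon_t$ are $R\sigma_t$ and all larger values $\kappa_e$. If the clusters for $R\sigma_t$ are not crowded, choose that value. Otherwise, if the clusters for the largest candidate are crowded, interrupt the sweep. In the remaining case, bisection finds two consecutive candidates of which the smaller gives crowded clusters and the larger does not. Choose the larger. No monotonicity is needed for this bisection.

Suppose that there is a terminal. If $r_t\le h$, perform Step 4 exactly by (T4) and put $\rho_t=\varepsilon_t$. If $r_t>h$, perform $\ell=\lceil C_0h\log N\rceil$ rounding steps, where $C_0$ is a large constant, and put $\rho_t=\max\{\varepsilon_t,R^{10}\gamma_\ell\}$.

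*The work.* Step 4 costs $\tilde O(\min\{r_t,h\})$ for each arc that is live after Step 2. At most $h$ of these arcs are old, and by (11) they cost $\tilde O(hN)$ in total. For a given arc, the sum of $\min\{r_t,h\}$ over the phases in which it is live but not old is at most $6h$. Every arc that is live in Step 1 is newly admitted or was live after the previous Step 2. Hence the total work is $\tilde O(hN)$.

*The error.* Suppose that the sweep is not interrupted. It ends with some $y\in X$. Put $\mu=\max_t\rho_t\Delta_t$. If $y_e>0$, let $t$ be the last phase at whose start $y_e=0$. Lemma 2(iv) gives $s_e\le R\rho_t$ and $y_e\le2\Delta_t$. Therefore

$$s\cdot y\le R^2\mu. \tag{12}$$

If $\mu=0$, then $y$ is optimal and we are done. Otherwise let $t$ attain the maximum. Then $\rho_t>R\sigma_t$, because $\sigma_1=0$ and $R\sigma_t\Delta_t\le\rho_{t-1}\Delta_{t-1}/R<\mu$ for $t>1$.

Let $x$ be as in (a), so that $s\cdot x\le R^2\rho_t\Delta_t$. There are two cases.

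*Case 1: $\rho_t=\varepsilon_t$.* The strong components under the arcs with $\kappa_e<\varepsilon_t$ form a crowded partition. By Lemma 2(i),

$$x_e\le R^3\Delta_t\quad\text{for every arc entering or leaving a part.} \tag{13}$$

Suppose first that more than $r_t$ parts have $|b(S)|\ge\delta_t$. Each of them is entered or left by an arc with $x_e\ge\delta_t/N$, and one arc serves at most two parts. By (13), we may raise $r_t$ by one without violating (10). This increases $\Pi$ by at least $N$.

Otherwise more than $h$ old arcs join different parts. Lower their bounds to $R^3\Delta_t$, as (13) permits. If such an arc was first admitted in phase $j$, then for $j\le i\le t-5$ its bound was above $\delta_i$ and is now below it. Each of these arcs adds at least $h$ to $\Pi$, and $h^2\ge N$.

*Case 2: $\rho_t=R^{10}\gamma_\ell>\varepsilon_t$.* Here $r_t>h$. By (T3), find a reduced cost $s'\ge0$ of $c$ with $s'_ey_e\le R^2\mu$ for all $e$. One exists by (12). Then

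$$s'\cdot x\le s'\cdot y\le NR^2\rho_t\Delta_t .$$

Let $Y$ be the set of arcs admitted by phase $t$ with $s'_e\ge R^{13}\rho_t$. They satisfy $x_e\le\delta_t$, so we lower their bounds to $\delta_t$. This increases $\Pi$ by at least $h|Y|$.

It remains to show that $|Y|\ge h$. Let $w$ equal $s'$ on $Y$ and zero elsewhere. The completions $\hat C_i$ of the cycles in Lemma 3 consist of admitted arcs, and $s'(\hat C_i)=s(\hat C_i)$. By Lemma 2(iii),

$$\bigl|\,|w(\hat C_i)|-\gamma_i\,\bigr|\le R\varepsilon_t+NR^{13}\rho_t\le R^{24}\gamma_\ell .$$

Except for the last $O(\log N)$ indices, the right side is at most $\gamma_i/3$. Since $\gamma_{i+1}\le\gamma_i/4$, the corresponding numbers $|w(\hat C_i)|$ are positive and at least halve at each step. By (T6), $\ell=O((1+|Y|)\log N)$. Thus $|Y|\ge h$ if $C_0$ is large enough.

*An interrupted sweep.* Here the strong components of the whole phase graph form a crowded partition. Lemma 2(i) with $\theta=\infty$ gives (13) for every $x\in X$ with $x\le\bar x$. Update the record as in Case 1, and return any fixed flow of $X$, such as one found in Lemma 1. □

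From now on, some procedures will be run on data that may violate their hypotheses. We abandon such a run as soon as a step is impossible, or it exceeds the bound $J_0$, the bound (6), or its work bound.

A *guesser* keeps a state, from which it guesses the answer to any query. Its state changes only through a *correction*, which tells it that a guess made from its current state was wrong.

**Lemma 5.** For each integer $1\le k\le N$ there is a guesser that uses $\tilde O(kN^{3/2})$ work per guess and, provided that all corrections are truthful, is corrected only $O((N/k)\log N)$ times.

*Proof.* Define

$$\begin{aligned}X^-(\lambda)&=\{x\in X\mid d\cdot x>D,\ x\text{ is optimal for some }P(\lambda')\text{ with }\lambda'\ge\lambda\},\\ X^+(\lambda)&=\{x\in X\mid d\cdot x\le D,\ x\text{ is optimal for some }P(\lambda')\text{ with }\lambda'\le\lambda\}.\end{aligned}$$

The state consists of a low value $\lambda^-$, a high value $\lambda^+$ and two records. The record $\Sigma^-$ is valid for all of $X^-(\lambda^-)$, and $\Sigma^+$ is valid for all of $X^+(\lambda^+)$. Both sets are nonempty. We start with $\lambda^-=0$, $\lambda^+=1$ and two initial records.

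A query outside $(\lambda^-,\lambda^+)$ is answered correctly at once. For any other $\lambda$, apply Lemma 4 with cost $c_\lambda$ repeatedly, $k$ times, starting from a copy of $\Sigma^-$. Do the same starting from a copy of $\Sigma^+$. Among all outputs that belong to $X$, let $y$ have the least $c_\lambda$-cost. Guess "low" if and only if $d\cdot y>D$.

Suppose that $\lambda$ is low. The optimal flows of $P(\lambda)$ lie in $X^-(\lambda)\subseteq X^-(\lambda^-)$. By Lemma 4(a), all $k$ applications starting from $\Sigma^-$ satisfy the hypothesis of that lemma.

If the guess is wrong, then $d\cdot y\le D$, so $y$ is not optimal. Neither is any of the $k$ outputs, and $\Pi$ has grown by at least $kN$. Moreover, let $x\in X^-(\lambda)$ be optimal for $\lambda'\ge\lambda$. Then

$$c_\lambda\cdot(x-y)=c_{\lambda'}\cdot(x-y)-(\lambda'-\lambda)\,d\cdot(x-y)\le0 . \tag{14}$$

So $x$ is at least as cheap as each output, and the final record is valid for $x$. On being corrected, we adopt this record as $\Sigma^-$ and put $\lambda^-=\lambda$.

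If $\lambda$ is high, some optimal flow of $P(\lambda)$ lies in $X^+(\lambda)$. The same argument, including (14), applies to $\Sigma^+$, with one exception: a wrong guess may come from an optimal $y$ with $d\cdot y>D$. In that case $\lambda=\lambda^*$. The correction sets $\lambda^+=\lambda^*$, so this happens at most once. The bound now follows from (11). □

## 6. A Search with Few Queries

We first solve a single minimum-cost flow problem whose cost $c^*$ is hidden. It can be examined only by testing the signs of linear forms in $c^*$. A *batch* is a set of $O(N)$ such tests made simultaneously.

**Lemma 6.** With $\tilde O(N)$ batches and $\tilde O(N^2)$ work, we can find an arc set $A$ such that the optimal flows for $c^*$ are exactly the flows of $X$ supported on $A$.

*Proof.* We maintain a scale list and bounds $\bar x$ satisfied by all optimal flows, starting with those of the initial record. Every positive bound will have the form $R\Delta_t$. The algorithm works in rounds. Each round constructs an explicit substitute for $c^*$ and performs one sweep.

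*The substitute cost.* Let $e_1,e_2,\dots$ be the arcs with positive bounds, in nonincreasing order of their bounds. Choose a spanning forest greedily in this order. Let $c'$ be a reduced cost of $c^*$ that vanishes on it, and put

$$\omega_i=\max_{j\le i}|c'(e_j)| .$$

A nonzero $\omega_i$ is the absolute cost of a cycle within $\{e_1,\dots,e_i\}$. If all $\omega_i$ vanish, all flows supported on $A=\{e\mid\bar x_e>0\}$ have the same cost, and we return $A$.

Otherwise let $i_0$ be the first index with $\omega_i>0$. Put $\xi=R^{-13}$ and $Z=R^{2J_0}$. Find explicit numbers $q_i\le1$ for $i>i_0$, and $w_i$ for $i\ge i_0$, such that

$$\frac{\omega_{i-1}}{\omega_i}\le q_i\le\max\Bigl\{(1+\xi)\frac{\omega_{i-1}}{\omega_i},\frac1Z\Bigr\},\qquad\Bigl|w_i-\frac{c'(e_i)}{\omega_i}\Bigr|\le\xi .$$

The prefix maxima $\omega_i$ take $O(\log N)$ batches by doubling. We choose $q_i$ among the numbers $2^{-a}(1+k\xi)$ with integers $0\le a\le\lceil\log_2Z\rceil$ and $0\le k<1/\xi$. We choose $w_i$ among the multiples of $\xi$ in $[-1,1]$. Both sets have size $N^{O(1)}$, so simultaneous binary searches take another $O(\log N)$ batches.

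Put $\hat\omega_{i_0}=1$ and $\hat\omega_i=\hat\omega_{i-1}/q_i$ for $i>i_0$. For $i\ge i_0$ define

$$\hat c(e_i)=w_i\hat\omega_i,\qquad\tau_i=\omega_i/\hat\omega_i .$$

For $0\le i<i_0$ put $\omega_i=\hat\omega_i=0$ and $\tau_i=\tau_{i_0}$. Let $\hat c$ vanish on all remaining arcs. The unknown numbers $\tau_i$ are nondecreasing. For $i_0\le j\le i$, multiplying the inequalities for the $q$'s gives

$$\frac{\omega_j}{\omega_i}\le\frac{\hat\omega_j}{\hat\omega_i}\le\max\Bigl\{(1+2N\xi)\frac{\omega_j}{\omega_i},\frac1Z\Bigr\}. \tag{15}$$

Since $(1+2N)\xi\le R^{-12}$ and $1/Z\le\xi$, it follows that

$$|\hat c(e_j)-c'(e_j)/\tau_i|\le\hat\omega_i/R^{12}\quad\text{for all }j\le i. \tag{16}$$

*The sweep.* The arcs admitted by phase $t$ form a prefix $e_1,\dots,e_i$. Write $\omega_{(t)},\hat\omega_{(t)},\tau_{(t)}$ for the values at this index $i$. Run a sweep for $\hat c$, including phase $J+1$, with

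$$\sigma_0=0,\qquad\sigma_t=\max\{R^2\sigma_{t-1},\ \hat\omega_{(t)}/R^{12}\},\qquad\varepsilon_t=\rho_t=R\sigma_t . \tag{17}$$

Let $s^*$ be an optimal reduced cost of $c^*$. Condition (4) holds in phase $t$ with $s=s^*/\tau_{(t)}$ and any optimal $z$. This follows inductively from (16), Lemma 2(iv) and the monotonicity of $\tau$.

Perform Step 4 by rounding steps. Lemma 2(iii) gives $\gamma_1\le R\varepsilon_t+N\hat\omega_{(t)}\le R^{13}\varepsilon_t$, so $O(\log N)$ steps suffice by Lemma 3.

After the sweep, change the bounds by two rules.

1. If $e$ was live after Step 2 of phase $t$, replace $\bar x_e$ by $\min\{\bar x_e,R\Delta_t\}$.
2. If $e$ was retired in phase $t$ with $\kappa_e>2N\varepsilon_t$, put $\bar x_e=0$.

Every optimal flow satisfies the new bounds. For the first rule, use Lemma 2(i) with $\theta$ slightly above $\varepsilon_t$ and $s\cdot x=0$. For the second, Lemma 2(ii) gives $s^*_e>0$.

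*The number of rounds.* We may regard the scales inserted during a sweep as having been inserted just before it, since this does not change the run. For $1\le t\le J$, let $\Gamma_t$ be the largest $|c^*(C)|$ over the cycles in $\{e\mid\bar x_e\ge R\Delta_t\}$, or zero if there are none. Let $\Gamma'_t$ be the same quantity after the round. By (3), an arc with bound $R\Delta_i$ is not admitted before phase $i-3$. Hence

$$\omega_{(j)}\le\Gamma_{j'},\qquad\text{where }j'=\min\{j+3,J\}.$$

Consider an arc whose new bound is at least $R\Delta_t$. By the end of Step 2 of phase $t+1$, it has been added to $F$ or retired without triggering the second rule. By Lemma 2(ii), $s^*_e\le4N\tau_{(t+1)}\varepsilon_{t+1}$. Therefore

$$\Gamma'_t\le R^2\tau_{(t+1)}\sigma_{t+1}.$$

By (15), $\tau_{(t)}\hat\omega_{(j)}\le\max\{2\omega_{(j)},\ \omega_{(t)}/Z\}$ for $j\le t$. Expanding (17) and using $R^{2(t-j)}\le Z$, we obtain

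$$\tau_{(t)}\sigma_t\le2\max_{j\le t}R^{2(t-j)-12}\,\omega_{(j)} .$$

Together these inequalities give

$$\Gamma'_t\le\max_{j\le t+1}R^{2(t-j)-7}\,\Gamma_{j'} . \tag{18}$$

Let $I$ be the union of the intervals $[\log_R\Gamma-9,\ \log_R\Gamma]$ over all nonzero values $\Gamma=|c^*(C)|$. By (T6), $I$ has measure $O(N\log N)$. Let $\psi(\Gamma)$ be the measure of $I\cap(-\infty,\log_R\Gamma]$. This function is nondecreasing. If $\Gamma$ is a nonzero absolute cycle cost, then

$$\psi(R^k\Gamma)\le\psi(\Gamma)+k\quad\text{for all }k\ge-9 .$$

Define

$$\Psi=\max\{\psi(\Gamma_t)+2(J-t)\mid\Gamma_t>0\}.$$

If $\Gamma'_t>0$ and $j$ attains the maximum in (18), then

$$\psi(\Gamma'_t)+2(J-t)\le\psi(\Gamma_{j'})+2(J-j)-7\le\psi(\Gamma_{j'})+2(J-j')-1 .$$

So each sweep decreases $\Psi$ by at least one, unless it makes all $\Gamma_t$ zero, in which case the next round stops. An inserted scale has the same $\Gamma$ as its predecessor, so it increases $\Psi$ by at most two. Initially $\Psi=O(N\log N)$, and always $\Psi\ge0$. There are therefore $O(N\log N)$ rounds.

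*The work.* A round takes $\tilde O(N)$ work, plus $\tilde O(1)$ for each live arc in each phase. Suppose that an arc with bound $R\Delta_j$ is live in $k>5$ phases. It is not admitted before phase $j-3$, so the first rule moves its bound at least $k-5$ places down the list. Scales are never removed, so each arc moves at most $J_0+1$ places over all rounds. The total work is $\tilde O(N^2)$. □

**Lemma 7.** If all queries are answered correctly, $\lambda^*$ can be found with $\tilde O(N)$ queries and $\tilde O(N^2)$ other work.

*Proof.* We apply Megiddo's method [11] to Lemma 6 with $c^*=c_\lambda$. Each linear form is stored as an affine function of $\lambda$. Maintain an open interval, initially $(0,1)$, whose left end is low and whose right end is high. For each batch, a binary search among the roots uses $O(\log N)$ queries and shrinks the interval until all the signs are constant on it.

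The computation is then a correct run of Lemma 6 for every $\lambda$ in the current interval. At the end, the same flows are optimal throughout the interval, so it contains no breakpoint. Its right end must be $\lambda^*$. □

## 7. Time Reduction

Call a procedure a *$(Q,W)$-search* if, given correct answers, it finds $\lambda^*$ with at most $Q$ queries and $W$ other work. All parameters below are $N^{O(1)}$.

**Lemma 8.** Suppose that we have a $(Q,W)$-search, and a guesser that uses $T\ge N$ work per guess and needs at most $M\ge1$ truthful corrections. Then there is a $(Q',W')$-search with

$$Q'=O(M\log N),\qquad W'=O\bigl(W+(Q+M)T\bigr).$$

*Proof.* Run the given search on guessed answers, logging all changes to memory. Divide the run into epochs. An epoch ends when it has used $L=(W+QT)/M+T$ work, or when the search halts or cannot continue. A guess or a call of (T2) or (T3) that is in progress is completed first, so an epoch takes $O(L)$ work.

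At the end of an epoch, sort the values queried in it. Low values precede high values, so $O(\log N)$ true queries determine all the correct answers. If every guess was right, continue, or return the result if the search has halted. Otherwise undo the computation back to the first wrong guess, correct the guesser, and resume with the right answer.

At most $M$ epochs contain a wrong guess. The others are parts of a single run with correct answers, whose total work is at most $W+QT$. There are at most $M+1$ of these. Hence there are $O(M)$ epochs, and both bounds follow. □

**Theorem 1.** Suppose that each of $f_1$ and $f_2$ attains its minimum over the feasible circulations. Then a Las Vegas algorithm solves BMCP exactly in an expected number of $m^{5/2+o(1)}$ arithmetic operations. On rational input, all numbers that it generates have polynomial size.

*Proof.* Put $K=2^{\lceil\sqrt{\log_2N}\rceil}$. Start with the search of Lemma 7 and apply Lemma 8 repeatedly. The application with index $i=0,1,\dots$ uses a separate guesser from Lemma 5 with $k=k_i=\min\{K^i,h\}$. Stop after the first application with $k_i=h$. There are $O(\sqrt{\log N})$ applications.

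In application $i$ we have

$$T=\tilde O(k_iN^{3/2}),\qquad M=\tilde O(N/k_i),\qquad Q=\tilde O(KN/k_i).$$

So each application multiplies the work by a constant and adds $\tilde O(KN^{5/2})$. The last search uses $N^{5/2+o(1)}$ work and $\tilde O(\sqrt N)$ queries. We answer these exactly by Lemma 1 and (T1), at a total cost of $\tilde O(N^{5/2})$. Lemma 1 then turns $\lambda^*$ into an optimal solution.

We now remove the assumption on (T3). There are $N^{O(1)}$ calls. With $O(\log N)$ runs per call, the probability that any feasible system is declared infeasible is at most $1/2$. Cut off the whole algorithm at its time bound. Check, as in Lemma 1, that the returned value $\lambda$ lies in $[0,1]$ and that $P(\lambda)$ has an optimal flow with $d\cdot x=D$. If the algorithm fails or the check fails, start again. The output is always optimal, and the expected number of attempts is at most two.

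Finally, consider the sizes of the numbers. The following observations also apply to runs that are later undone or abandoned.

- Every scale and every nonzero bound has the form $2|b(S)|R^j$ with $|j|=O(J_0)$.
- Every queried value is the root of an affine function formed from signed sums of the entries of $c^0$ and $d$ and one of the grid numbers in Lemma 6. Its size does not depend on earlier queries.
- Every entry of $\hat c$ is formed from $O(N)$ grid numbers by multiplication and division.

Thus every sweep starts from numbers of polynomial size. Within a sweep, costs and flows undergo polynomially many additions, subtractions, and multiplications or divisions by integers of absolute value $N^{O(1)}$. Other products and quotients serve only to round, to select the phase attaining $\mu$, or to set up the last system in Case 2 of Lemma 4. They are not carried into later sweeps. So all sizes remain polynomial. □

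## 8. Extensions

Brucker [2] studied minimum-cost circulation with one additional linear constraint, which is also the subject of [6, 7] and of Theorem 3 in [8]:

$$\text{minimize }f_1(x)\text{ over all circulations }x\text{ with }l\le x\le u\text{ and }f_2(x)\le D_0 . \tag{19}$$

**Theorem 2.** Suppose that each of $f_1$ and $f_2$ attains its minimum over the circulations with $l\le x\le u$. Then a strongly polynomial Las Vegas algorithm solves (19), or reports that it is infeasible, in an expected number of $m^{5/2+o(1)}$ arithmetic operations.

*Proof.* Transform the network as in Section 2, and write $f_1(x)=c^0\cdot x+\text{const}$ and $f_2(x)-D_0=d\cdot x-D$. If $\min_{x\in X}d\cdot x>D$, the problem is infeasible. If $0$ is high, some minimizer of $f_1$ satisfies the constraint, and the query at $0$ finds it.

Otherwise all large $\lambda$ are high, and the low values are those below a breakpoint $\lambda^*\in(0,\infty)$. Sections 5 to 7 apply with $\infty$ in place of the initial high value $1$. As in Lemma 1, we obtain an optimal flow of $P(\lambda^*)$ with $f_2(x)=D_0$. It minimizes $f_1+\lambda^*f_2$, and $\lambda^*\ge0$, so it solves (19). □
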